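# On the Teaching and Learning Complexity of Random Linear Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the worst case, the teaching dimension of linear sets is infinite, even for cofinite subsets of $\mathbb N_0$ with at most five periods. This paper studies a typical target. Fix $k\ge2$, draw $k$ periods with greatest common divisor 1 uniformly from $\{1,\dots,N\}$, let $L$ be the linear set with constant 0 that they generate, and let $N\to\infty$. With probability tending to 1, the teaching dimension of $L$ among the linear sets with constant 0 and at most $k$ periods is exactly $k+1$. If the competing sets may have $k+1$ periods, or any number of them, the teaching dimension converges in distribution to a finite random variable. As $k$ grows, this variable lies between $k^{(1-o(1))k}$ and $k^{(2+o(1))k}$ with probability tending to 1. Finally, assume that Learning With Errors is hard for every polynomial modulus-to-noise ratio. Then a polynomial-time learner that receives uniformly random examples below about $N^{k/(k-1)}$, written in binary, almost never predicts $L$ better than a threshold function by a constant margin. In particular, under this assumption, linear sets with two periods are not PAC-learnable in polynomial time.

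## 1 Introduction

Given positive integers called *periods*, the numbers that can be written as sums of periods form a *linear set* with constant 0. These are the simplest of the sets that describe, by Parikh's theorem [21], the letter counts of context-free languages. When the periods have no common divisor, they are also known as *numerical semigroups*.

Gao, Simon and Zilles [9] asked how many labelled examples a teacher needs to single out a linear set. For cofinite linear sets with constant 0 and at most $k$ periods, they found that this *teaching dimension* is 3 for $k=2$, 5 for $k=3$, and infinite for $k\ge5$. They also showed that $k$ examples suffice if teacher and learner agree on an order of the concepts, an idea developed further in [8]. On the learning side, Takada [26] treated learning in the limit and from queries. Semilinear sets of fixed dimension are PAC-learnable in unary notation [1, 27]. In binary notation, Abe [1] showed that they are as hard to learn as DNF formulas, but this says nothing about a single linear set with a fixed number of periods.

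An infinite worst case does not tell us whether difficult targets are the rule or the exception. We settle this for one-dimensional linear sets with constant 0 and a fixed number $k\ge2$ of coprime periods, drawn uniformly from $\{1,\dots,N\}$ with $N\to\infty$.

- If the learner knows that there are at most $k$ periods, almost every target has teaching dimension exactly $k+1$ (Theorem 10). No agreed order is needed.
- If the learner must allow for one more period, or for arbitrarily many, the teaching dimension has a limit distribution, so it typically does not grow with $N$ (Theorem 11). For large $k$, however, its typical value is $k^{\Theta(k)}$ (Theorem 13).
- Under the Learning With Errors (LWE) assumption, the same targets cannot be learnt in polynomial time from uniformly random examples in binary notation, even if arbitrary circuits are allowed as hypotheses (Theorem 16). PAC-learnability then stops at one period (Corollary 19).

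The authors of [9] suggested, from a comparison with learning in the limit, that linear sets may be harder to teach than to learn. For typical targets with a known number of periods, and for efficient learning from random examples, our results show that under LWE the opposite holds.

The proofs attach a lattice to each linear set. The link between Frobenius numbers and lattice-free simplices is due to Kannan [12] and to Scarf and Shallcross [23]. Marklof [17] proved that the lattice of a random semigroup is asymptotically a random lattice, and deduced a limit law for the Frobenius number. That number corresponds to the largest lattice-free simplex, whereas teaching depends on all the maximal ones. Their number is the *type* of the semigroup, which is unbounded already for four periods [7]. We obtain a limit law and the order $k^{\Theta(k)}$ for the type as well. To our knowledge both are new; the random semigroups in [13, 14] come from models in which the number of periods grows.

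The hardness proof adapts the trade-off between dimension and modulus of Brakerski et al. [6], which connects LWE to the hidden number problem [5]. Related problems on periodic functions are studied in [25, 28]. The new step is to show that membership in a random linear set is such a problem, with a sufficiently spread-out secret.

## 2 Preliminaries

Throughout, $k\ge2$ and $n=k-1$. Vectors in $\mathbb R^k$ are indexed by $0,\dots,n$ and compared componentwise; $b<c$ means $b_i<c_i$ for all $i$. We write $e_i$ for the unit vectors, $\mathbf 1$ for the all-ones vector and $[N]$ for $\{1,\dots,N\}$. All norms and distances refer to the maximum norm.

### 2.1 Linear Sets

For a finite set or tuple $P$ of positive integers, $\langle P\rangle$ is the set of its linear combinations with coefficients in $\mathbb N_0$. Following [9], $\mathrm{LINSET}_k$ consists of the sets $\langle P\rangle$ with $1\le|P|\le k$, and $\text{CF-LINSET}_k$ of those among them with $\gcd(P)=1$. The latter sets are cofinite. LINSET is the union of all $\mathrm{LINSET}_k$.

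Let $\Omega_N=\{a\in[N]^k:\gcd(a_0,\dots,a_n)=1\}$, so that $|\Omega_N|\sim N^k/\zeta(k)$. Probabilities refer to a uniformly chosen $a\in\Omega_N$, and $L$ denotes $\langle a\rangle$. A property holds for *almost all* $a$ if its probability tends to 1 as $N\to\infty$ with $k$ fixed.

The set of *pseudo-Frobenius numbers* of $L$ is
$$\mathrm{PF}(L)=\{f\in\mathbb Z\setminus L: f+a_i\in L\text{ for all }i\}.$$
Its cardinality is the *type* of $L$. Its largest element is the *Frobenius number* $F(L)=\max(\mathbb Z\setminus L)$. Two elementary facts will be used.

**(F1)** For each $y\in\mathbb Z\setminus L$ there is an $f\in\mathrm{PF}(L)$ with $f-y\in L$. Indeed, take the largest element of $(y+L)\setminus L$.

**(F2)** Call a positive element of a linear set an *atom* if it is not a sum of two positive elements of the set. Every generating set contains all atoms. If no $a_i$ is generated by the other entries of $a$, then $a_0,\dots,a_n$ are $k$ distinct atoms of $L$.

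### 2.2 Teaching Dimension

**Definition 1.** [10, 24] Let $L$ belong to a family $\mathcal L$ of subsets of $\mathbb N_0$. A set $T\subseteq\mathbb N_0\times\{+,-\}$ is a *teaching set* for $L$ w.r.t. $\mathcal L$ if $L$ is the only member of $\mathcal L$ that is *consistent* with $T$, that is, contains all its positive and none of its negative examples. The least size of such a set is $\mathrm{TD}(L,\mathcal L)$.

### 2.3 Random Lattices

Let $H=\{y\in\mathbb R^k:\sum_i y_i=0\}$. We identify $H$ with $\mathbb R^n$ by dropping coordinate 0, and measure volume accordingly. Let $\mathcal X_n$ be the space of lattices of covolume 1 in $H$, and let $\mu_n$ be its $\mathrm{SL}_n(\mathbb R)$-invariant probability measure. For $n=1$ this space is a single point.

For $a\in\Omega_N$, the lattice
$$\Gamma_a=\{u\in\mathbb Z^n: u_1a_1+\dots+u_na_n\equiv0\pmod{a_0}\}$$
has index $a_0$ in $\mathbb Z^n$. We need two known theorems.

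**Theorem 2.** ([17]; in this form [18, Theorem 3]) *Let $n\ge2$. Let $\mathcal D\subseteq\{x\in\mathbb R^k:0<x_1,\dots,x_n\le x_0\}$ be bounded, with positive volume and a boundary of measure zero. If $a$ is uniform among the integer points of $N\mathcal D$ with coprime entries, then the distribution of $a_0^{-1/n}\Gamma_a$ converges weakly to $\mu_n$ as $N\to\infty$.*

**Theorem 3.** [20, Theorem 1.2] *Let $\varepsilon>0$, and let $K_n\subset\mathbb R^n$ be bounded convex sets of volume at least $n^{3+\varepsilon}$. With $\mu_n$-probability tending to 1 as $n\to\infty$, every translate of $K_n$ contains between $\frac12\mathrm{vol}(K_n)$ and $\frac32\mathrm{vol}(K_n)$ lattice points.*

## 3 Linear Sets and Lattice-Free Simplices

For $a\in\Omega_N$ put
$$\sigma=(a_0\cdots a_n)^{1/n},\qquad D=\sigma^{-1}\mathrm{diag}(a_0,\dots,a_n),\qquad \Lambda_a=\{Du:u\in\mathbb Z^k,\ u\cdot a=0\}.$$
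Then $\Lambda_a\subset H$. Dropping coordinate 0 turns it into $D'\Gamma_a$, where $D'=\sigma^{-1}\mathrm{diag}(a_1,\dots,a_n)$. Hence $\Lambda_a\in\mathcal X_n$.

**Proposition 4.** *The pair $(\Lambda_a,N/\sigma)$ converges in distribution to $(\Lambda,0)$, where $\Lambda$ has distribution $\mu_n$.*

*Proof.* For $\delta>0$, all $a_i$ are at least $\delta N$ except with probability $O(\delta)$. In that case $N/\sigma\le\delta^{-k/n}N^{-1/n}$. So $N/\sigma\to0$ in probability, which settles the case $n=1$.

Let $n\ge2$ and condition on $a_0$ being a largest entry. Since $\mathcal D$ is arbitrary in Theorem 2, the pair $(a/N,a_0^{-1/n}\Gamma_a)$ converges to a pair of independent variables, the second of which has distribution $\mu_n$. Now $\Lambda_a$ is the image of $a_0^{-1/n}\Gamma_a$ under the matrix $(a_1\cdots a_n)^{-1/n}\mathrm{diag}(a_1,\dots,a_n)$. This matrix has determinant 1 and depends continuously on $a/N$. By invariance, the distribution of $\Lambda_a$ converges to $\mu_n$.

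Permutations of the $k$ coordinates act on $H$ with determinant $\pm1$ and therefore preserve $\mu_n$. Ties among the $a_i$ have vanishing probability, so the conditioning can be removed. ∎

For $b\in\mathbb R^k$ define $\mathrm{size}(b)=\sum_i b_i$ and $K(b)=\{y\in H:y<b\}$. If $b$ has size $s>0$, then $K(b)$ is an open simplex of volume $s^n/n!$ and diameter $s$. Vectors of equal size give translates of the same simplex.

Fix a lattice $\Lambda\in\mathcal X_n$. Call $b$ *free* if $K(b)\cap\Lambda=\emptyset$, and call a maximal free vector a *hole*. The free vectors form a closed set that is also closed downwards. Their sizes are bounded above, since a large simplex contains a fundamental parallelepiped. Raising one coordinate after another thus shows that every free vector lies below a hole.

As $\Lambda$ is discrete, a free vector $b$ is a hole iff there are points $p^0,\dots,p^n\in\Lambda$ with
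$$p^i_i=b_i\quad\text{and}\quad p^i_j<b_j\ \text{ for }j\ne i. \tag{1}$$
We call them *contact points*. They lie in the closure of $K(b)$ and determine $b$. After a translation by $-p^0$ they lie in a bounded region, so there are finitely many holes modulo $\Lambda$. Let $t(\Lambda)$ be their number.

The following lemma is essentially the correspondence of [12, 23].

**Lemma 5.** *For $z\in\mathbb Z^k$, assign to the integer $z\cdot a$ the class of $D(z+\mathbf 1)$ modulo $\Lambda_a$. This gives a bijection from $\mathrm{PF}(L)$ to the holes of $\Lambda_a$ modulo $\Lambda_a$. The hole assigned to $f$ has size $(f+\sum_i a_i)/\sigma$.*

*Proof.* Since $\gcd(a)=1$, the assignment is a bijection from $\mathbb Z$ to $D\mathbb Z^k/\Lambda_a$. We have $z\cdot a\in L$ iff some $u\in\mathbb Z^k$ with $u\cdot a=0$ satisfies $u\le z$, that is, $u<z+\mathbf 1$. So $z\cdot a\notin L$ iff $D(z+\mathbf 1)$ is free.

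By (1) and $\Lambda_a\subset D\mathbb Z^k$, all holes lie in $D\mathbb Z^k$, and a free $b\in D\mathbb Z^k$ is a hole iff no $b+De_i$ is free. This is the condition defining $\mathrm{PF}(L)$. The formula for the size is immediate. ∎

Call $\Lambda$ *generic* if, for $v^0,\dots,v^n\in\Lambda$, the equation $\sum_i v^i_i=0$ implies $v^0=\dots=v^n$.

**Lemma 6.** *Generic lattices have $\mu_n$-measure 1. A generic lattice $\Lambda$ has the following properties.*

(I) *No nonzero vector of $\Lambda$ has a zero coordinate.*

(II) *Holes that are distinct modulo $\Lambda$ have distinct sizes.*

(III) *Let $g_\nu\to\mathrm{id}$ in $\mathrm{SL}(H)$. For large $\nu$, applying $g_\nu$ to contact points gives a bijection from the holes of $\Lambda$ modulo $\Lambda$ to the holes of $g_\nu\Lambda$ modulo $g_\nu\Lambda$.*

*Proof.* As $v^0\in H$, we have $\sum_i v^i_i=\sum_{i\ge1}(v^i-v^0)_i$. Write $v^i-v^0=Gc^i$ with a basis matrix $G\in\mathrm{SL}_n(\mathbb R)$ and $c^i\in\mathbb Z^n$. If some $c^i$ is nonzero, then $\sum_{i\ge1}(Gc^i)_i=0$ is a nontrivial homogeneous linear equation in $G$. Its solutions form a null set in $\mathrm{SL}_n(\mathbb R)$, and there are countably many such equations.

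*Assertion (I).* If $v_i=0$, apply the definition with $v^i=v$ and all other vectors zero.

*Assertion (II).* Let holes $b,\tilde b$ of equal size have contact points $p^i,\tilde p^i$. Then $\sum_i(p^i-\tilde p^i)_i=0$. So all differences $p^i-\tilde p^i$ equal one vector $v\in\Lambda$, and $b=\tilde b+v$.

*Assertion (III).* Call a tuple of lattice points $(p^0,\dots,p^n)$ with $p^0=0$ a *frame* if $p^i_j<p^j_j$ for all $i\ne j$ and no lattice point $v$ has $v_j<p^j_j$ for all $j$. By (1), the frames are exactly the tuples of contact points with $p^0=0$.

Choose $R$ that bounds the sizes of all holes of $\Lambda$ and of the lattices $g_\nu\Lambda$. This is possible because their bases converge. Let $\nu$ be so large that $g_\nu$ and $g_\nu^{-1}$ have operator norm at most 2.

Consider the tuples in $\Lambda$ with $p^0=0$ and all norms at most $2R$. They include all frames of $\Lambda$ and the preimages of all frames of $g_\nu\Lambda$. These tuples and their images have norms at most $4R$, and a point of $H$ with all coordinates below $4R$ has norm at most $4nR$. So whether such a tuple, or its image, is a frame depends only on the signs of the coordinates of $v$, or of $g_\nu v$, for $v$ in the finite set $W=\{v\in\Lambda:\|v\|\le10nR\}$. By (I), these signs agree for large $\nu$. Thus $g_\nu$ maps frames bijectively to frames.

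In either lattice, two contact points for the same hole and the same index differ by a vector of norm at most $R$ with a zero coordinate. This vector comes from $W$, so it is zero. Hence frames correspond bijectively to holes modulo the lattice. ∎

**Definition 7.** A vector $a\in\Omega_N$ is *regular* if

- (R1) no $a_i$ is generated by the other entries of $a$;
- (R2) any two distinct elements of $\mathrm{PF}(L)$ differ by more than $N$;
- (R3) every $f\in\mathrm{PF}(L)$ satisfies $f>0$ and $2f\in L$.

**Theorem 8.** *For every $j\ge1$,*
$$\lim_{N\to\infty}\Pr\big[a\text{ is regular and }|\mathrm{PF}(L)|=j\big]=\mu_n\{\Lambda:t(\Lambda)=j\}.$$
*In particular, almost all $a$ are regular.*

*Proof.* Fix a generic $\Lambda$. Take any sequence of pairs $(N,a)$ with $a\in\Omega_N$, along which $\Lambda_a\to\Lambda$ and $N/\sigma\to0$. We show that eventually $a$ is regular and $|\mathrm{PF}(L)|=t(\Lambda)$.

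The equality follows from Lemmas 5 and 6(III). If (R1) fails, say $a_i=\sum_{j\ne i}c_ja_j$ with $c_j\in\mathbb N_0$, then $D(e_i-\sum_{j\ne i}c_je_j)$ is a nonzero vector of $\Lambda_a$ of norm at most $N/\sigma$. As $\Lambda_a$ converges, this happens only finitely often.

By Lemma 6, the sizes $s$ of the holes of $\Lambda_a$, taken modulo $\Lambda_a$, converge to distinct positive limits. The pseudo-Frobenius numbers are the values $\sigma s-\sum_i a_i$. Since $\sigma/N\to\infty$, they are eventually positive and more than $N$ apart.

It remains to show $2f\in L$. Let $f=z\cdot a$ correspond to the hole $b=D(z+\mathbf 1)$, with contact points $p^i=Du^i$. The integer vector $x^i=z-u^i$ satisfies
$$x^i\cdot a=f,\qquad x^i_i=-1,\qquad x^i_j=\frac{\sigma}{a_j}(p^j_j-p^i_j)-1\quad(j\ne i).$$
By Lemma 6(III), $p^j_j-p^i_j$ has a positive limit, so eventually $x^i_j\ge1$ for all $j\ne i$. Then $x^0+x^1\ge0$, and $2f=(x^0+x^1)\cdot a\in L$.

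Consequently $(\Lambda,0)$ has an open neighbourhood in $\mathcal X_n\times[0,\infty)$ with the following property: whenever it contains $(\Lambda_a,N/\sigma)$, the vector $a$ is regular and $L$ has type $t(\Lambda)$. Take the union of these neighbourhoods over all generic $\Lambda$ with $t(\Lambda)=j$. This set is open, so by Proposition 4 the lower limit of the probability in the theorem is at least $\mu_n\{t=j\}$. The events for different $j$ are disjoint and these lower bounds sum to 1. Hence they are the limits. ∎

## 4 Teaching Linear Sets With a Known Number of Periods

The first lemma serves both this section and the next.

**Lemma 9.** *If $a$ satisfies (R1) and $\mathcal L\supseteq\text{CF-LINSET}_k$, then every teaching set for $L$ w.r.t. $\mathcal L$ has at least $k$ positive examples.*

*Proof.* Let $T$ be consistent with $L$ and have fewer than $k$ positive examples. Let $P$ be the set of its nonzero positive examples, or $\{a_0\}$ if there are none. Choose a prime $p$ larger than all $a_i$ and all numbers in $T$. Then $\langle P\cup\{p\}\rangle$ belongs to $\text{CF-LINSET}_k$ and is consistent with $T$. It differs from $L$ by (F2), because $P\cup\{p\}$ misses some $a_i$. ∎

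**Theorem 10.** *For every $k\ge2$ and almost all $a\in\Omega_N$,*
$$\mathrm{TD}(L,\mathrm{LINSET}_k)=\mathrm{TD}(L,\text{CF-LINSET}_k)=k+1.$$
*A smallest teaching set is $\{(a_0,+),\dots,(a_n,+),(F(L),-)\}$.*

*Proof.* By Theorem 8 we may assume that $a$ is regular. Lemma 9 gives $k$ positive examples, and a negative example is needed to exclude $\langle1\rangle$. This proves the lower bound.

For the upper bound, write $F=F(L)$ and let $L'\in\mathrm{LINSET}_k$ be consistent with the stated examples. Then $L\subseteq L'$. Suppose that $x\in L'\setminus L$ and $x\le N$. Since $F\notin L'$, we have $F-x\notin L$. By (F1), some $f\in\mathrm{PF}(L)$ satisfies $f-(F-x)\in L$. Thus $F-N\le f\le F$, and (R2) forces $f=F$. But then $x\in L$, a contradiction.

So $L'$ and $L$ agree on $[N]$, and $a_0,\dots,a_n$ are $k$ distinct atoms of $L'$. As $L'$ has a generating set of size at most $k$, (F2) gives $L'=L$. ∎

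For fixed $k$ this protocol is efficient. The teacher computes $F(L)$ in polynomial time [12], and the learner outputs the linear set generated by the positive examples.

## 5 Teaching Linear Sets With an Unknown Number of Periods

The smallest teaching set of a cofinite linear set w.r.t. LINSET was described in [9, Corollary 10]. We now determine its typical size. The first half of the next proof is a version of that description for regular vectors.

**Theorem 11.** *Let $k\ge2$ and $\text{CF-LINSET}_{k+1}\subseteq\mathcal L\subseteq\mathrm{LINSET}$. For almost all $a$ we have $\mathrm{TD}(L,\mathcal L)=k+|\mathrm{PF}(L)|$. As $N\to\infty$, this number converges in distribution to $k+t(\Lambda)$, where $\Lambda$ has distribution $\mu_n$.*

*Proof.* Let $a$ be regular. By (F1), every member of LINSET that properly contains $L$ contains an element of $\mathrm{PF}(L)$. So the periods, labelled $+$, and the elements of $\mathrm{PF}(L)$, labelled $-$, form a teaching set.

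Conversely, let $f\in\mathrm{PF}(L)$. By (R3), $L\cup\{f\}$ is closed under addition, so it equals $\langle a,f\rangle\in\text{CF-LINSET}_{k+1}$. Only the example $(f,-)$ separates it from $L$. Together with Lemma 9, this gives the formula. The limit law follows from Theorem 8. ∎

To estimate $t(\Lambda)$, we compare simplices of nearby sizes. The lower bound holds because free simplices of volume $1/2$ are plentiful, while each hole leaves them very little room to move. The upper bound uses the exponential embedding of Bárány, Howe and Scarf [3], combined with the Upper Bound Theorem as in [4].

**Lemma 12.** *Let $\Lambda$ be generic, let $V\ge1$ and $R=(n!\,V)^{1/n}$, and let $M>k$ be an integer. Suppose that $K(c)$ contains at least one lattice point whenever $c$ has size $R$, and at most $M$ whenever $c$ has size $R+1$. Then*
$$\big((2V)^{1/n}-1\big)^{-n}\ \le\ t(\Lambda)\ \le\ 2\,n!\binom{M}{\lfloor k/2\rfloor}.$$

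*Proof.* Let $H_s$ be the set of vectors of size $s$. It is a translate of $H$, and the torus $H_s/\Lambda$ has volume 1. By hypothesis, all holes have size less than $R$.

*Lower bound.* Put $r=(n!/2)^{1/n}$. The average of $|K(c)\cap\Lambda|$ over $c\in H_r/\Lambda$ is $r^n/n!=1/2$. So the free vectors fill at least half of this torus. Each of them lies below a hole $b$, and $\{c\in H_r:c\le b\}$ has volume at most $(R-r)^n/n!$. Therefore $t(\Lambda)(R-r)^n\ge r^n$. Since $R/r=(2V)^{1/n}$, the bound follows.

*Upper bound.* For a hole $b$, the set $\{c\in H_{R+1}:c>b\}$ has volume at least $1/n!$. Averaging over $H_{R+1}/\Lambda$ yields a vector $c$ that lies strictly above at least $t(\Lambda)/n!$ holes. All their contact points belong to $P=K(c)\cap\Lambda$, and $|P|\le M$.

For large $\lambda$, map each $y\in P$ to $E(y)=(e^{\lambda y_0},\dots,e^{\lambda y_n})\in\mathbb R^k$. Let $b<c$ be a hole with contact points $p^i$. By (1), the matrix $(e^{\lambda(p^i_j-b_j)})_{i,j}$ tends to the identity as $\lambda\to\infty$. So the points $E(p^i)$ are linearly independent, and there are coefficients $\alpha_j\to1$ such that
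$$\sum_j\alpha_j e^{\lambda(y_j-b_j)}=1\qquad\text{for }y=p^0,\dots,p^n.$$
The left side is a linear function of $E(y)$. Any other $y\in P$ has $y_j\ge b_j$ for some $j$, because $b$ is free. This inequality is strict by Lemma 6(I), so for such $y$ the left side tends to infinity.

If $|P|=k$, there is at most one hole $b<c$, and we are done. Otherwise, for large $\lambda$, the convex hull of $E(P)$ has dimension $k$, and distinct holes $b<c$ give distinct facets. By the Upper Bound Theorem [19], a $k$-dimensional polytope with at most $M$ vertices has at most $2\binom{M}{\lfloor k/2\rfloor}$ facets. ∎

**Theorem 13.** *Let $\varepsilon,\delta>0$. For all sufficiently large $k$, and all $N$ sufficiently large in terms of $k$, with probability at least $1-\delta$ we have*
$$k^{(1-\varepsilon)k}\ \le\ \mathrm{TD}(L,\mathcal L)\ \le\ k^{(2+\varepsilon)k}$$
*for every family $\mathcal L$ with $\text{CF-LINSET}_{k+1}\subseteq\mathcal L\subseteq\mathrm{LINSET}$. The same bounds hold for the type of $L$.*

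*Proof.* Assume $\varepsilon\le1/2$, and put $V=n^{3+\varepsilon}$ and $R=(n!\,V)^{1/n}\ge n/e$. A simplex $K(c)$ with $\mathrm{size}(c)=R+1$ has volume $V(1+1/R)^n\le e^eV<16V$.

Apply Theorem 3 to the sizes $R$ and $R+1$. With $\mu_n$-probability tending to 1, the hypotheses of Lemma 12 hold with $M=\lceil24V\rceil$. For large $n$ we have $(2V)^{1/n}-1\le(4\ln n)/n$, and hence
$$\Big(\frac{n}{4\ln n}\Big)^n\ \le\ t(\Lambda)\ \le\ \frac{2\,n!\,M^{\lfloor k/2\rfloor}}{\lfloor k/2\rfloor!}\ =\ k^{(2+\varepsilon/2+o(1))k}.$$
Theorems 8 and 11 transfer these bounds to $L$. ∎

*Remark 14.* If the exponent 3 in Theorem 3 is replaced by some $\beta\ge1$, the same proof replaces the exponent 2 in Theorem 13 by $(1+\beta)/2$. See Lund [16] for recent progress on smooth coverings, which we have not used.

## 6 Learning Linear Sets From Random Examples

In this section $N=2^\ell$, $X=2^{\lceil\ell k/n\rceil}$ and $\omega=N^{-1/n}$. By Section 3, the Frobenius number of a typical target has the same order as $X$.

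A *learner* is a randomised algorithm that runs in time polynomial in $\ell$. It receives $\ell$ and independent uniform examples from $\{0,\dots,X-1\}$, written in binary and labelled according to $L$. It outputs a Boolean circuit $h$. Let $\mathrm{err}(h)$ be the fraction of this range that $h$ misclassifies.

Large numbers are more likely to be in $L$ than small ones. The natural baseline is therefore $\mathrm{thr}(L)$, the least error of a threshold function "$x\ge\tau$".

**Assumption 15 (LWE).** For every integer $\gamma\ge1$ there are a modulus $q=q(d)$, with $d^\gamma\le q\le2^d$ for large $d$, and a distribution $\chi=\chi(d)$ on integers of absolute value at most $q/d^\gamma$, such that the following holds. One can compute $q$ and sample $\chi$ in time polynomial in $d$. For a secret $s$ drawn from $\chi^d$, every polynomial-time algorithm has advantage $d^{-\omega(1)}$, that is, smaller than any inverse polynomial, in distinguishing between

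- independent samples $(v,\ v\cdot s+e\bmod q)$, with $v$ uniform in $\mathbb Z_q^d$ and $e$ drawn from $\chi$, and
- independent uniform samples from $\mathbb Z_q^d\times\mathbb Z_q$.

This is the usual LWE assumption for polynomial modulus-to-noise ratios, in the short-secret form of [2]. By Regev's reduction [22], it follows from the worst-case quantum hardness of approximating the length of a shortest lattice vector within every polynomial factor. A classical reduction is given in [6].

**Theorem 16.** *Let $k\ge2$ and suppose that Assumption 15 holds. Probabilities are taken over $a\in\Omega_N$, the examples and the learner's coins.*

(I) *For every learner and every $\varepsilon>0$, $\ \Pr[\mathrm{err}(h)\le\mathrm{thr}(L)-\varepsilon]\to0$ as $\ell\to\infty$.*

(II) *For every $\delta>0$ there is an $\varepsilon>0$ such that every learner satisfies $\limsup_{\ell\to\infty}\Pr[\mathrm{err}(h)\le\varepsilon]\le\delta$.*

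The proof needs two lemmas. For a positive integer $A$, call $a$ *$A$-tame* if all $a_i\ge N/A$ and $\Lambda_a\subset\mathbb R^n$ has a basis matrix $G$ such that the entries of $G$ and $G^{-1}$ have absolute value less than $A$. By Proposition 4, for every $\delta>0$ there is an $A$ such that, for large $\ell$, the vector $a$ is $A$-tame with probability at least $1-\delta$.

Implied constants below may depend on $k$ and $A$. Let $\Delta=\{y\in\mathbb R^n:y\ge0,\ \sum_i y_i\le1\}$.

**Lemma 17.** *To each $A$-tame $a$, with $m=a_0$, one can assign a vector $\theta\in\mathbb Z_m^n$ and a real $n\times n$ matrix $C$ with entries in $[-2A^3,2A^3]$ such that the following hold.*

(I) *For $x\in\mathbb N_0$: $\ x\in L$ iff $x\theta/m\in(x/X)\,C\Delta+\mathbb Z^n$.*

(II) *Each pair $(m,\theta)$ is assigned to at most $O(1)$ vectors $a$.*

(III) *Call $x$ $\eta$-safe if $x\theta/m$ has distance more than $\eta$ from $(x/X)\,\partial(C\Delta)+\mathbb Z^n$. For $0<\eta\le1$, all but a fraction $O(\eta+\omega)$ of the numbers $x<X$ are $\eta$-safe.*

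(IV) *For large $\ell$, $\mathrm{thr}(L)\ge\varepsilon_0$, where $\varepsilon_0>0$ depends only on $k$ and $A$.*

*Proof.* Tameness and $k/n\le2$ give $\omega\le N/\sigma\le A^2\omega$ and $1\le X/\sigma\le2A^2$. The matrix $B=D'^{-1}G$ is a basis matrix of $\Gamma_a$. Put $a'=(a_1,\dots,a_n)$ and choose $w\in\mathbb Z^n$ with $w\cdot a'\equiv1\pmod m$. Since $mw\in\Gamma_a$, the vector $mB^{-1}w$ is integral. Define
$$\theta=mB^{-1}w\bmod m,\qquad C=(X/\sigma)\,G^{-1}.$$
The entries of $C$ are bounded as claimed, and $|\det C|\ge1$.

*Assertion (I).* We have $x\in L$ iff some $z\in\mathbb N_0^n$ satisfies $z\cdot a'\equiv x\pmod m$ and $z\cdot a'\le x$. This says that $xw+B\mathbb Z^n$ meets $(x/\sigma)D'^{-1}\Delta$. Now apply $B^{-1}=G^{-1}D'$.

*Assertion (II).* As $\mathbb Z^n=\Gamma_a+\mathbb Zw$, the lattice
$$\Theta=B^{-1}\mathbb Z^n=\mathbb Z^n+\mathbb Z\,\theta/m$$
depends only on $(m,\theta)$. Moreover, $\theta/m$ has order $m$ modulo $\mathbb Z^n$.

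For a nonzero $y=B^{-1}z\in\Theta$ we have $nA\|y\|\ge\|Gy\|=\|D'z\|\ge\omega/A$. By a packing argument, $\Theta$ has at most $(2nA^5+1)^n$ vectors of norm at most $A^3\omega$. Each column $B^{-1}e_i=(a_i/\sigma)G^{-1}e_i$ is among them.

Since $e_i-a_iw\in\Gamma_a$, this column is congruent to $a_i\theta/m$ modulo $\mathbb Z^n$, so it determines $a_i$ modulo $m$. Finally $a_i\le Am$. Thus, given $(m,\theta)$, each $a_i$ has at most $A(2nA^5+1)^n$ possible values.

*Assertion (III).* Divide $\{0,\dots,X-1\}$ into blocks of $m$ consecutive numbers, discarding a fraction at most $m/X\le\omega$. Consider a block that starts at $\xi X$. On it, $x/X$ stays within $\omega$ of $\xi$, and $x\theta/m$ visits each point of $\Theta/\mathbb Z^n$ once.

Attach to each of these points a translate of $B^{-1}[0,1)^n$. These cells tile the torus $\mathbb R^n/\mathbb Z^n$, and each has volume $1/m$ and diameter $O(\omega)$. The cell of an $x$ that is not $\eta$-safe lies within distance $O(\eta+\omega)$ of the image of $\xi\,\partial(C\Delta)$. As $C\Delta$ is a simplex of bounded diameter, this neighbourhood has volume $O(\eta+\omega)$.

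*Assertion (IV).* By the same tiling, the fraction of a block that lies in $L$ equals the volume of the image of $\xi C\Delta$ in the torus, up to $O(\omega)$.

Put $\xi_0=1/(8A^3)$. For $\xi_0/2\le\xi\le\xi_0$, the simplex $\xi C\Delta$ has diameter at most $1/2$. So it maps injectively to the torus, and its volume lies between $v_0=(\xi_0/2)^n/n!$ and $1/2$. A threshold function is constant on all blocks but at most one. Hence its error is at least $v_0\xi_0/2-O(\omega)$. ∎

Next we turn LWE samples into noisy multiples of $\theta/m$, using the idea from [6] of reading a vector as the digits of one number. We work with samples $(v,z)\in\mathbb Z_q^d\times\mathbb Z_q^n$. In the *LWE case*, $z_i=v\cdot s^i+e^i$ for $n$ independent secrets $s^i$ and independent errors $e^i$. In the *uniform case*, $(v,z)$ is uniform. Replacing one $z_i$ at a time shows that the two cases are indistinguishable under Assumption 15.

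**Lemma 18.** *Let $\eta=4d^{1-\gamma}$. Given $m\ge q^d$, one can convert the samples, in time polynomial in $d$ and $\log m$ per sample, into pairs $(r,y)\in\mathbb Z_m\times\mathbb R^n/\mathbb Z^n$ such that the following hold.*

(I) *In the LWE case there is a uniformly distributed $\theta\in\mathbb Z_m^n$ such that every $y$ is within distance $\eta$ of $r\theta/m$. Given $\theta$, the values $r$ are independent and uniform.*

(II) *In the uniform case the pairs are independent and identically distributed, and $y$ is independent of $r$.*

*Proof.* Choose one uniform $\theta'\in\mathbb Z_m^n$ for all samples. For a sample $(v,z)$ with $0\le v_j<q$, let $J=\sum_{j=1}^d v_jq^{d-j}$. Draw $U$ uniformly from $\{0,\dots,m-1\}$ and put
$$r=\Big\lfloor\frac{Jm+U}{q^d}\Big\rfloor,\qquad y_i=\frac{z_i+\lfloor qr\theta'_i/m\rfloor}{q}\bmod 1.$$
The number $Jm+U$ is uniform in $\{0,\dots,q^dm-1\}$, so $r$ is uniform. In the uniform case, $y$ is uniform on the grid of mesh $1/q$, whatever $r$ and $\theta'$ are. This proves (II).

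For (I), note that $|r/m-J/q^d|\le q^{-d}$. Hence, modulo 1, $q^{j-1}r/m$ is within $2/q$ of $v_j/q$. Define
$$\theta_i=\theta'_i+\sum_j s^i_jq^{j-1}\bmod m.$$
Then $\theta$ is uniform and independent of the values $r$. Modulo 1, the distance between $r\theta_i/m$ and $y_i$ is at most
$$\frac{2\sum_j|s^i_j|+|e^i|+1}{q}\le2d^{1-\gamma}+2d^{-\gamma}\le\eta.\qquad∎$$

*Proof of Theorem 16. Assertion (I).* Say that the learner *succeeds* if $\mathrm{err}(h)\le\mathrm{thr}(L)-\varepsilon$. Suppose that some learner succeeds with probability at least $2\delta>0$ for infinitely many $\ell$. Choose $A$ so that, for all large such $\ell$, the probability that $a$ is $A$-tame and the learner succeeds is at least $\delta$. Call these values of $\ell$ *good*. Let the learner run in time at most $\ell^c$ for an integer $c\ge1$, and put $\gamma=2c+2$.

The following algorithm distinguishes the two cases in dimension $d$.

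1. Choose $\ell$ uniformly with $2d^2\le\ell<2(d+1)^2$, and choose $m$ uniformly from $[N]$. Reject if $m<N/A$. Otherwise $m\ge q^d$ for large $d$.
2. Choose $C'$ uniformly among the $n\times n$ matrices with entries in $\eta\mathbb Z\cap[-2A^3,2A^3]$. Their number is polynomial in $d$.
3. Produce pairs $(r,y)$ by Lemma 18. For each pair, choose $x$ uniformly among the numbers in $\{0,\dots,X-1\}$ congruent to $r$ modulo $m$. Label $x$ positive iff $y\in(x/X)\,C'\Delta+\mathbb Z^n$.
4. Run the learner on these examples for at most $\ell^c$ steps. Reject if it outputs no circuit $h$.
5. Take $\ell$ fresh examples. Accept iff, on them, the error rate of $h$ is at least $\varepsilon/2$ below that of every threshold function.

The algorithm runs in polynomial time. In particular, Step 3 tests membership in $O(1)$ rational polytopes of fixed dimension.

*The uniform case.* The sets $(x/X)C'\Delta$ increase with $x$, and $y$ is independent of $x$. So the probability of a positive label, given $x$, is nondecreasing in $x$. Hence some threshold function has the least error among all classifiers. Hoeffding's inequality, applied to this function and to $h$, shows that the algorithm accepts with probability $e^{-\Omega(\varepsilon^2\ell)}$.

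*The LWE case.* Condition on a good $\ell$. Let $\pi(a)$ be the learner's success probability on the target $\langle a\rangle$. The sum of $\pi(a)$ over tame $a$ is at least $\delta|\Omega_N|=\Omega(N^k)$.

For each pair $(m,\theta)$ that is assigned to a tame vector, select such a vector with the largest $\pi(a)$. Every pair occurs with probability $1/(Nm^n)\ge N^{-k}$. By Lemma 17(II), the expected value of $\pi$ at the selected vector, counted as 0 if there is none, is at least a constant $\delta'>0$.

Fix $(m,\theta)$, its selected vector $a$, and the associated matrix $C$. Suppose that $C'$ is within $\eta$ of $C$ in every entry, which is true for at least one choice in Step 2. We claim that every $2\eta$-safe $x$ receives its true label.

Put $P=(x/X)C\Delta$, $P'=(x/X)C'\Delta$ and $Q=[-\eta,\eta]^n$. Then $P\subseteq P'+Q$ and $P'\subseteq P+Q$. Also, $y$ is within $\eta$ of $x\theta/m$. There are two cases.

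- If $x\notin L$, then $y$ has distance more than $\eta$ from $P+\mathbb Z^n$. So $y\notin P'+\mathbb Z^n$.
- If $x\in L$, then $y+Q\subseteq P+u\subseteq P'+u+Q$ for some $u\in\mathbb Z^n$. Since $P'$ is closed and convex, a separating hyperplane shows that this is possible only if $y\in P'+u$.

This proves the claim.

Each $x$ in Step 3 is within total variation distance $m/X\le\omega$ of uniform. By Lemma 17(III), the whole labelled sample is therefore within total variation distance $O(\ell^c(\eta+\omega))=O(1/d)$ of a genuine sample for $L$. On a genuine sample, success of the learner leads to acceptance with probability $1-o(1)$. This follows from Hoeffding's inequality for $h$ and uniform convergence for threshold functions, which have VC-dimension 1.

Thus, for infinitely many $d$, the algorithm accepts in the LWE case with probability at least $\delta'-o(1)$ divided by the number of choices of $(\ell,C')$. That number is polynomial in $d$, which contradicts Assumption 15.

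*Assertion (II).* Choose $A$ so that $a$ is $A$-tame with probability at least $1-\delta$ for large $\ell$. Put $\varepsilon=\varepsilon_0/2$, with $\varepsilon_0$ from Lemma 17(IV). For tame $a$ and large $\ell$, the inequality $\mathrm{err}(h)\le\varepsilon$ implies $\mathrm{err}(h)\le\mathrm{thr}(L)-\varepsilon$. Now apply (I). ∎

**Corollary 19.** *Suppose that Assumption 15 holds and that numbers are written in binary. For fixed $k\ge1$, $\mathrm{LINSET}_k$ is PAC-learnable in polynomial time, with arbitrary circuits as hypotheses, iff $k=1$. For $k\ge2$, even $\text{CF-LINSET}_k$ is not learnable in this sense.*

*Proof.* For $k=1$, take the greatest common divisor of the positive examples [11]. For $k\ge2$, apply Theorem 16(II) with $\delta=1/4$. A PAC-learner would reach the resulting error $\varepsilon$ with probability at least $1/2$ on every target. ∎

## 7 Conclusion

Table 1 sets our results beside the worst case. For a typical cofinite linear set, the cost of teaching does not grow with the magnitude of the periods. It depends instead on whether the learner knows how many periods there are: one spare period raises it from $k+1$ to $k^{\Theta(k)}$.

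| Task | Worst case | Random target in $\Omega_N$, $N\to\infty$ |
|---|---|---|
| Teaching w.r.t. $\text{CF-LINSET}_k$ | $\infty$ for $k\ge5$ [9] | $k+1$ (Thm 10) |
| Teaching w.r.t. $\mathrm{LINSET}_k$ | $\infty$ [9] | $k+1$ (Thm 10) |
| Teaching w.r.t. $\mathrm{LINSET}_{k+1}$ or LINSET | $\infty$ [9] | finite limit law, typically $k^{\Theta(k)}$ for large $k$ (Thms 11, 13) |
| Learning from random binary examples, $k\ge2$ | hard under LWE (Cor 19) | hard under LWE (Thm 16) |

**Table 1.** Summary of results.

Several questions remain. Theorem 13 leaves a gap between the exponents 1 and 2; we conjecture that 1 is correct. Our teaching results concern convergence in distribution, and we have not shown that the expected teaching dimension stays bounded. Finally, we have not treated nonzero constants or linear subsets of $\mathbb N_0^m$ for $m\ge2$.
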